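# Counting Problematic Tuples Under Differential Privacy: A Tight Classification of Functional Dependencies

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic measure of database inconsistency is the number of tuples that take part in a constraint violation. It is easy to compute, but one tuple can change it from zero to the size of the database. Under Differential Privacy (DP), the natural goal is therefore an error close to its down sensitivity on the given database. We ask which constraints allow this goal to be reached in polynomial time, and we answer the question for every set of functional dependencies. The answer depends on one integer $w$, the breadth of the closures of the left-hand sides. Let $k=\lceil\ln n/\varepsilon\rceil$, where $n$ bounds the database size. We give a polynomial-time $\varepsilon$-DP algorithm whose error is $O(k^{w-1})$ times the largest change caused by deleting $O(k)$ tuples. Under the Strongish Planted Clique Hypothesis, this factor is optimal up to a constant. Under the ordinary Planted Clique Hypothesis, a constant factor is attainable exactly when the closures form a chain. We also obtain a factor polynomial in $k$ for every fixed set of denial constraints on pairs of tuples.

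**Keywords:** Differential privacy, Inconsistency measures, Functional dependencies, Instance optimality

## 1 Introduction

An analyst who reaches a database only through Differential Privacy (DP) [3] cannot inspect it for errors. Mohapatra, Gilad, He, and Kimelfeld [1] proposed to give such an analyst private estimates of *inconsistency measures* [2]. Of the three measures that they estimate, the one with the largest average error in their experiments is the *problematic measure* $\mathcal I_P$, the number of tuples involved in a violation. Their algorithm truncates the degrees of the conflict graph, and it consults the Functional Dependencies (FDs) to choose the threshold.

This use of the constraints raises a question: *how does the constraint set determine the accuracy with which $\mathcal I_P$ can be released efficiently?*

Worst-case error does not distinguish between constraint sets, since it is linear in the database size already for one FD. The appropriate benchmark is the *down sensitivity* $\mathrm{DS}_r(D)$, the largest change in $\mathcal I_P$ caused by deleting $r$ tuples from $D$. Here $r$ is of order $k=\lceil\ln n/\varepsilon\rceil$. The shifted inverse mechanism of Fang, Dong, and Yi [4] meets this benchmark by examining $n^{O(k)}$ subsets of the database. Truncation is efficient, but it can miss the benchmark by a nearly linear factor (Section 3).

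We show that the cost of efficiency is governed by a parameter $w$ of the FD set, which we call its *breadth*. For example, $\{A\to B,\ B\to C\}$ has breadth 1, and $\{A\to C,\ B\to C\}$ has breadth 2.

| DP algorithm | Time | Error |
|---|---|---|
| Graph projection [1], any threshold | polynomial | can be $\Omega(n/\log n)$ when the benchmark is $O(k)$ |
| Shifted inverse [4] | $n^{O(k)}$ | $\mathrm{DS}_{O(k)}(D)$ |
| **This work**, FDs of breadth $w$ | polynomial | $O(k^{w-1})\cdot\mathrm{DS}_{O(k)}(D)$, conditionally optimal |
| **This work**, denial constraints on $m$ attributes | polynomial | $O(k^{m})\cdot\mathrm{DS}_{O(k)}(D)$ |

*Table 1: Guarantees for $\mathcal I_P$. The constraint set is fixed.*

We make three contributions. First, we give an efficient algorithm with error $c\cdot\mathrm{DS}_r(D)$ along the whole tradeoff $cr=O(k^w)$, for every FD set. Second, we show that $cr=o(k^w)$ is unattainable in polynomial time for every FD set with $w\ge2$, assuming the Strongish Planted Clique Hypothesis [5]. This bound applies to all mechanisms, and it holds even at $\varepsilon=1$. Third, we give an algorithm for general denial constraints, for which [1] left a dedicated strategy to future work.

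## 2 Preliminaries

### 2.1 Database and Constraints

We use the model of [1]. A database $D$ is a collection of tuples with distinct identifiers over attributes $A_1,\dots,A_m$. Values are rational numbers. A *Denial Constraint* (DC) forbids pairs of tuples that satisfy a conjunction of comparisons ($<,\le,=,\ne,\ge,>$) among their values and constants. The constraint set $\Sigma$ is fixed, and hidden constants may depend on it. We assume that no tuple violates $\Sigma$ on its own, which is automatic for FDs.

Two tuples *conflict* if they jointly violate $\Sigma$. We write $\Gamma(t)$ for the set of tuples that conflict with $t$, that is, its neighbors in the *conflict graph*.

When $\Sigma$ consists of FDs, we write them as $X_i\to Y_i$ for $i\in[\sigma]$, where $\sigma\ge1$. We assume without loss of generality that $\Sigma$ is *nonredundant*: no FD follows from the others. An attribute set is *closed* if it contains $Y_i$ whenever it contains $X_i$. Intersections of closed sets are closed, and $X^+$ denotes the least closed superset of $X$. Two tuples conflict exactly when their *agree set*, the set of attributes on which they are equal, is not closed. We put
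$$E_i=X_i^+,\qquad \mathrm{cl}(J)=\Big(\bigcup_{i\in J}X_i\Big)^+\quad\text{for }J\subseteq[\sigma].$$

### 2.2 The Problematic Measure

A tuple $t$ is *problematic* if $\Gamma(t)\neq\emptyset$, and *isolated* otherwise. The measure $\mathcal I_P(D)$ counts the problematic tuples.

**Definition 1 (Down sensitivity [4, 14]).** $\mathrm{DS}_r(D)=\max_{|S|\le r}\big(\mathcal I_P(D)-\mathcal I_P(D\setminus S)\big)$.

A deletion never makes a tuple problematic. Hence $\mathrm{DS}_r(D)\ge\min(r,\mathcal I_P(D))$. For the same reason, if $|S|\le r$, then $\mathrm{DS}_r(D)$ is at least the number of problematic tuples $t$ with $\Gamma(t)\subseteq S$.

### 2.3 Differential Privacy

A mechanism $\mathcal M$ is *$\varepsilon$-DP* [3] if adding or removing a tuple changes the probability of each event by a factor of at most $e^\varepsilon$. Changing $s$ tuples thus changes it by a factor of at most $e^{\varepsilon s}$ (*group privacy*). Suppose that adding a tuple changes each value $\mathrm{loss}(y)$ by at most 1. Then sampling $y$ with probability proportional to $\exp(-\varepsilon\,\mathrm{loss}(y)/2)$ is $\varepsilon$-DP (the *exponential mechanism* [6]). As usual, we disregard finite precision in this sampling.

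## 3 Instance-Optimal Estimation of $\mathcal I_P$

**Problem setup.** We are given $\varepsilon\in(0,1]$ and a public bound $n\ge2$ on the database size. Throughout, $k=\lceil\ln n/\varepsilon\rceil$. A mechanism is *efficient* if its running time is polynomial in $n$, $1/\varepsilon$, and the input length.

**Definition 2 (Accuracy).** An $\varepsilon$-DP mechanism $\mathcal M$ is *$(r,c)$-accurate* if every $D$ with $|D|\le n$ satisfies
$$\Pr\big[\,|\mathcal M(D)-\mathcal I_P(D)|\le c\cdot\mathrm{DS}_r(D)\,\big]\ge1-1/n .$$

The ideal is $r=O(k)$ and $c=O(1)$. Indeed, let $S$ attain the maximum in Definition 1, and let $e^{\varepsilon r}<n-1$. By group privacy, no $\varepsilon$-DP mechanism has error below $\mathrm{DS}_r(D)/2$ with probability $1-1/n$ on both $D$ and $D\setminus S$.

**Inadequacy of truncation.** One FD suffices to separate truncation from this ideal.

**Example 1.** Take the FD $\text{Capital}\to\text{Country}$, let $b=16k+1$, and suppose that $n\ge2b$. All $n$ tuples have the same capital, and $b$ of them share a misspelling of the country. The conflict graph is $K_{b,n-b}$. Thus $\mathcal I_P(D)=n$ and $\mathrm{DS}_{16k}(D)=16k$.

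A projection to maximum degree $\theta\ge1$ leaves at most $2b\theta$ nodes of positive degree. If $\theta\le n/(4b)$, the estimate is at most $n/2$ before noise is added. Otherwise, the Laplace noise has scale at least $\theta/\varepsilon=\Omega(n/\log n)$. So however $\theta$ is selected, the error is $\Omega(n/\log n)$ with constant probability. The same holds for any underestimate of $\mathcal I_P$ with sensitivity $\theta$, since its value on $D$ is at most $b\theta$. Our algorithm has error $O(k)$ on this database.

**The breadth of an FD set.** Our classification uses the following parameter.

**Definition 3 (Breadth).** A set $J\subseteq[\sigma]$ is *independent* if $X_i\not\subseteq\mathrm{cl}(J\setminus\{i\})$ for all $i\in J$. The *breadth* $w=w(\Sigma)$ is the largest size of an independent set, or 1 if only the empty set is independent.

Equivalent nonredundant FD sets have the same family of closures $E_i$ [7], and hence the same breadth. A pair $\{i,h\}$ is independent exactly when $E_i$ and $E_h$ are incomparable. Therefore, $w=1$ if and only if the closures form a chain.

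**Example 2.** Every set of keys has breadth 1, and so does $\{A\to B,\ B\to C\}$. The set $\{AB\to D,\ BC\to E,\ AC\to F\}$ has three incomparable closures, but its breadth is 2. The set $\{A_1\to B,\dots,A_q\to B\}$ has breadth $q$.

## 4 DP Relaxations for $\mathcal I_P$

### 4.1 Relaxation Approach

The expensive step of the shifted inverse mechanism is to find how many tuples can be isolated by $j$ deletions. As in the approximate version of that mechanism [4], we replace this number with a tractable substitute.

**Definition 4 (Relaxation).** A *relaxation* is a sequence of real functions $\Phi_0\le\Phi_1\le\cdots$ on databases such that, for every $D$, every added tuple $s$, and every $j$:

- (R1) $\Phi_0(D)=|D|-\mathcal I_P(D)$;
- (R2) $\Phi_j(D+s)\le\Phi_j(D)+1$;
- (R3) $\Phi_j(D)\le\Phi_{j+1}(D+s)$.

> **Algorithm 1: Shifted inverse over a relaxation**
>
> 1. Set $\tau=4k$.
> 2. For $j=0,\dots,2\tau$, compute $F_j=\max\big(0,\lceil|D|-j-\Phi_j(D)\rceil\big)$.
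> 3. Let $a(y)=|\{j<2\tau:F_j>y\}|$ and $\mathrm{loss}(y)=\max\big(a(y)-\tau,\ \tau-a(y-1)\big)$.
> 4. Return $y\in\{0,\dots,n\}$ with probability proportional to $\exp(-\varepsilon\,\mathrm{loss}(y)/2)$.

The next lemma is essentially the analysis of [4].

**Lemma 1.** *For every relaxation, Algorithm 1 is $\varepsilon$-DP. If $|D|\le n$, then with probability at least $1-1/n$ its output $y$ satisfies*
$$0\le\mathcal I_P(D)-y\le\mathrm{DS}_{8k}(D)+\Phi_{8k}(D)-\Phi_0(D).$$

*Proof.* By (R2) and (R3), we have $F_{j+1}(D+s)\le F_j(D)\le F_j(D+s)$. So adding $s$ increases each $a(y)$ by 0 or 1, and the loss has sensitivity at most 1. This proves privacy.

The sequence $F_j$ is nonincreasing, and $F_0=\mathcal I_P(D)$. The candidate $F_\tau$ has loss at most 0, while every candidate outside $[F_{2\tau},F_0]$ has loss at least $\tau$. The latter candidates have total probability at most $ne^{-\varepsilon\tau/2}\le1/n$. Finally, $F_0-F_{8k}\le\min(\mathcal I_P(D),8k)+\Phi_{8k}(D)-\Phi_0(D)$. ∎

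It remains to find an efficiently computable relaxation for which $\Phi_j-\Phi_0$ is small.

### 4.2 A Linear Program for FDs

For a tuple $t$ and a *type* $i\in[\sigma]$, call $g_i(t)=(i,t[E_i])$ the *class* of $t$ of type $i$. The classes of type $i$ with a given value on $X_i$ form a *block*. The *rivals* of a class $g$ are the tuples in the other classes of its block, and its *cost* $p(g)$ is their number. The set $\Gamma(t)$ is the union of the rivals of the $\sigma$ classes of $t$.

For $J\subseteq[\sigma]$, let $I_J(t)=\{g_i(t):i\in J\}$, and write $I(t)=I_{[\sigma]}(t)$. These sets, together with $\emptyset$, are the *faces* of $D$. The program has a variable $z_I\ge0$ for each face $I$, with $z_\emptyset=1$. Intuitively, $z_I$ indicates that the rivals of all classes in $I$ are deleted. We read $z_I$ as 0 when $I$ is not a face.

Define $\Phi_j(D)$ as the maximum of $\sum_{t\in D}z_{I(t)}$ subject to the following constraints, for every type $i$ and every face $I$. Here $J$ is the set of types in $I$.

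$$\sum_{g\text{ of type }i}p(g)\,z_{I\cup\{g\}}\le j\,z_I, \tag{1}$$

$$\sum_{g\in B}z_{I\cup\{g\}}\le z_I\quad\text{for every block $B$ of type }i, \tag{2}$$

$$\sum_{g\text{ of type }i}z_{I\cup\{g\}}\le z_I\quad\text{if }X_i\subseteq\mathrm{cl}(J). \tag{3}$$

This is a lifted program in the style of Sherali and Adams [9], but it has only $O(|D|)$ variables. Constraint (2) is responsible for privacy, and constraint (3) reduces the exponent in the error from $\sigma$ to $w$.

By (2), we have $z_{I'}\le z_I\le1$ whenever $I\subseteq I'$. If $I$ already contains a class $g$ of type $i$, then (1) reads $p(g)z_I\le jz_I$. Hence
$$g\in I\text{ and }z_I>0\ \Longrightarrow\ p(g)\le j. \tag{4}$$

**Privacy analysis.** By Lemma 1, the following suffices.

**Lemma 2.** *The functions $\Phi_j$ form a relaxation.*

*Proof.* They are clearly nondecreasing in $j$.

(R1) For $j=0$, implication (4) forces $z_{I(t)}=0$ for every problematic $t$. Conversely, set $z_I=1$ for $I=\emptyset$ and for the faces of isolated tuples, and $z_I=0$ otherwise. Classes of isolated tuples have cost 0, so (1) holds. Any two isolated tuples have a closed agree set. Thus, if they share a block of type $i$, or share a face as in (3), then they agree on $E_i$. Each sum in (2) and (3) therefore has at most one nonzero term, and it has none if $z_I=0$.

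(R2) Restrict a solution for $D+s$ to the faces of $D$. Costs do not increase and sums only lose terms, so the result is feasible. The objective loses $z_{I(s)}\le1$.

(R3) Extend a solution for $D$ by zeros on the new faces. Every face containing a new face is new, so the constraints of a new face $I$ read $0\le0$. For an old face $I$, the values in (2) and (3) are unchanged. Among the old classes of type $i$, only those in the block of $s$ become more costly, each by at most 1. By (2), the left side of (1) grows by at most $z_I$. The solution is thus feasible for $j+1$, and its objective does not decrease. ∎

**Utility analysis.** The main step is to round a fractional solution into an actual set of deletions.

**Lemma 3.** *For $j\ge1$ and $r\ge2\sigma j$,*
$$\Phi_j(D)-\Phi_0(D)\le2(2^\sigma-1)\left\lceil 8\sigma^2j^w/r\right\rceil\mathrm{DS}_r(D).$$

The proof is in Appendix A.1. It arranges the faces in trees in which every level has fractional cost at most $j^w$. It then samples a subtree and cuts it into pieces of cost at most $r$. Combining Lemmas 1–3 with $j=8k$ gives our upper bound.

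**Theorem 1.** *Let $\Sigma$ be a set of $\sigma$ FDs of breadth $w$. Algorithm 1 with the program (1)–(3) is efficient and $\varepsilon$-DP. For all $r\ge16\sigma k$ simultaneously, it is $(r,c)$-accurate with*
$$c=2^{\sigma+1}\left\lceil8\sigma^2(8k)^w/r\right\rceil .$$
*In particular, it is both $(O(k),O(k^{w-1}))$-accurate and $(O(k^w),O(1))$-accurate.*

### 4.3 Extension to General DCs

Order comparisons do not divide tuples into blocks. However, the values of $j$ deleted tuples cut the space of tuples into $O(j^m)$ boxes. Allowing different regions to use different cuts gives a relaxation that dynamic programming can evaluate.

**Theorem 2.** *For every fixed set of DCs on $m$ attributes, there is an efficient $(8k,O(k^m))$-accurate mechanism.*

The proof is in Appendix A.2.

## 5 Hardness for FDs of Breadth at Least Two

The *planted clique problem* with exponent $\delta$ asks to distinguish $G(N,1/2)$ from $G(N,1/2)$ with a clique added on $\lceil N^\delta\rceil$ random vertices. The answer must be correct with probability at least $2/3$ in each case. The *Planted Clique Hypothesis* (PCH) states that, for some $\delta\in(0,1/2)$, no randomized polynomial-time algorithm solves this problem. The *Strongish* hypothesis (SPCH) [5] states the same for time $N^{o(\log N)}$.

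**Theorem 3.** *Let $\Sigma$ be an FD set of breadth $w\ge2$. Let $\varepsilon$, $r$, and $c$ be functions of $n$, computable in time polynomial in $n$, with $(\ln n)^{-O(1)}\le\varepsilon\le1$, $r\ge k$, and $c\ge1$.*

1. *Under PCH, no efficient mechanism is $(r,c)$-accurate if $cr=O(k)$.*
2. *Under SPCH, no efficient mechanism is $(r,c)$-accurate if $cr=o(k^w)$.*

Part 2 shows that the tradeoff in Theorem 1 is tight. Part 1 gives a dichotomy.

**Corollary 1.** *Under PCH, an FD set admits an efficient $(O(k),O(1))$-accurate mechanism if and only if the closures $E_1,\dots,E_\sigma$ form a chain.*

**Encoding hypergraphs.** We first show that every FD set of breadth $w$ can express the incidence graph of any $w$-partite hypergraph. The construction combines direct products of relations [12] with the saturation that underlies pseudo-closed sets [11].

**Lemma 4.** *Let $w\ge2$ and $\mathcal H\subseteq[R]^w$. In time polynomial in $R$, one can build a database with tuples $e_a$ for $a\in\mathcal H$ and $s_{i,x}$ for $(i,x)\in[w]\times[R]$, whose conflicts are exactly the pairs $\{e_a,s_{i,a_i}\}$.*

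*Proof.* Renumber the FDs so that $[w]$ is independent. For $i\in[w]$, let $C_i=\mathrm{cl}([w]\setminus\{i\})$. Let $P_i$ be the closure of $X_i$ under only those FDs $X_h\to Y_h$ of $\Sigma$ that have $E_h\ne E_i$. Then $P_i\subseteq E_i\subseteq C_{i'}$ for all $i'\in[w]\setminus\{i\}$. We need two further facts.

- *$P_i$ is not closed.* Otherwise $Y_i\subseteq P_i$, and $X_i\to Y_i$ would follow from the other FDs.
- *$P_i\cap C_i$ is closed.* Suppose that $X_h\subseteq P_i\cap C_i$. Then $E_h\subseteq C_i$. Since $X_i\not\subseteq C_i$, we get $E_h\neq E_i$, and so $Y_h\subseteq P_i\cap C_i$.

For an attribute $A$, let $e_a[A]$ be the list $(a_i:A\notin C_i)$, encoded as a nonnegative integer. For $A\in P_i$, this value depends only on $a_i$, and we let $s_{i,x}[A]$ be its value when $a_i=x$. For $A\notin P_i$, let $s_{i,x}[A]$ be a negative integer that is used nowhere else. The agree sets are as follows.

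| Pair | Agree set |
|---|---|
| $e_a,\ e_{a'}$ | $\bigcap_{i:\,a_i\ne a'_i}C_i$ |
| $s_{i,x},\ s_{i,y}$ with $x\ne y$ | $P_i\cap C_i$ |
| $s_{i,x},\ s_{i',y}$ with $i\ne i'$ | $P_i\cap P_{i'}=(P_i\cap C_i)\cap(P_{i'}\cap C_{i'})$ |
| $s_{i,x},\ e_a$ with $a_i\ne x$ | $P_i\cap C_i$ |
| $s_{i,x},\ e_a$ with $a_i=x$ | $P_i$ |

Only the last set is not closed. ∎

**A graph with one dense part.** Let $G$ be a planted clique instance on $N$ vertices, where $N$ is large. Let $\kappa=\lceil N^\delta\rceil$, and let $Q$ be the planted set, with $Q=\emptyset$ in the unplanted case. For a positive integer $\ell\le\ln N$, set
$$n=N^{w\ell},\qquad\mu=\frac{\ell\ln N}{4\varepsilon},\qquad R=\left\lceil\mu\,(N/\kappa)^\ell\right\rceil .$$
We evaluate $\varepsilon,k,r,c$ at this $n$. Then $4w\mu\le k\le5w\mu$. In both parts of Theorem 3 we have $k\le r\le k^w=(\ln N)^{O(1)}$.

We use the randomized graph product [13]. For each $x\in[R]$, draw $\ell$ independent uniform vertices of $G$, and let $V_x$ be their set. Form a graph $H$ on $[R]$ by joining $x\ne y$ when $V_x\cup V_y$ is a clique of $G$. The set $S=\{x:V_x\subseteq Q\}$ is a clique of $H$. It is empty in the unplanted case. In the planted case, a Chernoff bound gives $\mu/2\le|S|\le2\mu$ with probability $1-o(1)$.

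Manurangsi, Rubinstein, and Schramm [5] show that the product of an unplanted graph has no small dense subgraph. We adapt their argument to prove more: in the planted case, no small set is dense even with the help of its edges into $S$. This will force a mechanism to be accurate after the tuples of $S$ are deleted.

**Lemma 5.** *There is a constant $C=C(\delta)$ with the following property. Suppose that the integers $\ell$ and $d$ satisfy*
$$C\le\ell\le\ln N,\qquad d\le k,\qquad d\ell\ge C\ln N,\qquad \ell\ge C\ln(r/d). \tag{5}$$
*Then in both cases, with probability $1-o(1)$, every nonempty $T\subseteq[R]\setminus S$ with $|T|\le r$ has a member with fewer than $d$ neighbors in $T\cup S$.*

The proof is in Appendix A.3.

*Proof of Theorem 3.* Let $\mathcal M$ be efficient and $(r,c)$-accurate. Suppose that $\ell$ and $d$ satisfy (5) and also
$$2c\Delta<\Big(\frac{k}{20w}\Big)^w,\qquad\text{where }\Delta=3wrd^{\,w-1}. \tag{6}$$
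We solve planted clique in time $N^{O(\ell)}$, and then choose $\ell$ and $d$.

Let $\mathcal H$ be the set of ordered $w$-cliques of $H$, and let $D$ be the database of Lemma 4. It has at most $R^w+wR\le n$ tuples. Compute $\mathcal I_P(D)$, and run $\mathcal M(D)$ independently $\lceil n^{3/4}\rceil$ times. Call an output *far* if it differs from $\mathcal I_P(D)$ by more than $c\Delta$. Answer "planted" if and only if some output is far.

For the analysis, assume the conclusion of Lemma 5 and the bounds on $|S|$. Let $D'$ be $D$ without the tuples $s_{i,x}$ with $x\in S$. We claim that
$$\mathrm{DS}_r(D')\le\Delta. \tag{7}$$
Delete at most $r$ tuples from $D'$, and let $T$ be the set of indices $x$ for which some $s_{i,x}$ is deleted. A tuple that ceases to be problematic is of one of three kinds.

- It is deleted. There are at most $r$ such tuples.
- It is a tuple $s_{i,x}$ adjacent to a deleted $e_a$. There are at most $wr$ such tuples.
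- It is a tuple $e_a$ whose clique lies in $T\cup S$ and meets $T$.

To count the third kind, repeatedly remove from $T$ a member with fewer than $d$ neighbors in the current $T\cup S$. Each removal destroys at most $wd^{\,w-1}$ ordered cliques, so there are at most $wrd^{\,w-1}$ in total. This proves (7).

In the unplanted case, $D'=D$. By (7), each output is far with probability at most $1/n$. The test errs with probability $o(1)$.

In the planted case, the ordered cliques inside $S$ are isolated in $D'$. Hence
$$\mathcal I_P(D)-\mathcal I_P(D')\ge(\mu/2-w)^w\ge\big(k/(20w)\big)^w>2c\Delta .$$
By (7), $\mathcal M(D')$ is within $c\Delta$ of $\mathcal I_P(D')$, and is therefore far, with probability at least $1/2$. The two databases differ in at most $2w\mu=\ln n/(2\varepsilon)$ tuples. By group privacy, $\mathcal M(D)$ is far with probability at least $n^{-1/2}/2$. Again, the test errs with probability $o(1)$.

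For part 1, let $cr\le\lambda k$ for a constant $\lambda$. Choose a constant $\rho\ge1$ with $6w\lambda\rho^{1-w}<(20w)^{-w}$, and set $d=\lfloor k/\rho\rfloor$. Then (6) holds, $r/d\le2\lambda\rho$, and $d\ge\ln N/(2\rho)$. A sufficiently large constant $\ell$ thus satisfies (5), and the test runs in polynomial time.

For part 2, use the least $\ell$ for which some $d$ satisfies (5) and (6), found by trying $\ell=1,2,\dots$ in turn. For every constant $\eta\in(0,1/2)$, the pair $\ell=\lceil\eta\ln N\rceil$, $d=\lceil C/\eta\rceil$ qualifies for large $N$, because $\ln r=O(\ln\ln N)$ and $cr=o(k^w)$. So the least $\ell$ is $o(\log N)$, and the test runs in time $N^{o(\log N)}$. ∎

**Approximate privacy.** Theorem 3 also holds for $(\varepsilon,1/n)$-DP. In that case, the group privacy step loses an additional term of at most $2w\mu/n=o(n^{-1/2})$.

## 6 Related Work

*Differential privacy.* Private inconsistency measures were introduced in [1], where the utility bound is relative to the best truncation threshold. Contribution bounding also underlies R2T [20], private distinct counting [8], and recent node-stable projections [16]. Example 1 shows the limit of calibrating noise to such a bound for $\mathcal I_P$.

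The closest algorithmic work is [4], which introduced the mechanism of Section 4.1 and instantiated it efficiently for sums, selection, maximum frequency, and distinct counts. Our additions are the relaxations for $\mathcal I_P$ and their analysis. Linder et al. [14] extend down-sensitivity guarantees to arbitrary functions, using superpolynomially many queries. Brown et al. [15] give faster algorithms for monotone statistics, with accuracy measured against random subsamples. Both papers prove black-box query lower bounds, which do not apply to an explicit function such as $\mathcal I_P$.

Georgiev and Hopkins [17] combined group privacy with planted clique to obtain computational gaps for sparse mean estimation. The hardness of approximating densest $k$-subgraph within $o(k)$ is due to [5]. That result does not imply Theorem 3, since a mechanism need not compute its own benchmark.

*Data repair.* Dichotomies over FD sets are known for counting repairs [18] and for computing optimal repairs [19]. The boundary in Corollary 1 differs from both. For instance, $\{A\to B,\ B\to C\}$ is hard for these two problems and tractable for ours.

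## 7 Future Work

We have not determined the optimal exponent for each set of DCs. Under SPCH, the worst exponent over sets on $m\ge3$ attributes lies between $m-2$ and $m$, by Example 2 and Theorems 2 and 3. The constants in Theorem 1 are exponential in the number of FDs and have not been optimized. We have also not evaluated the algorithms experimentally, so their advantage at practical database sizes remains to be measured.

## 8 Conclusions

We studied how the constraints determine the accuracy of efficient private estimates of the problematic measure. For FDs of breadth $w$, a linear program with linearly many variables attains error $c\cdot\mathrm{DS}_r(D)$ with $cr=O(k^w)$. Under SPCH, no efficient mechanism improves on this tradeoff. Under PCH, efficiency costs only a constant factor exactly when the closures of the left-hand sides form a chain.

## A Theorems and Proofs

### A.1 Proof for Lemma 3

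Let $z$ be an optimal solution. For a nonempty $J\subseteq[\sigma]$, let $D_J$ consist of the tuples whose classes of positive cost have exactly the types in $J$. Put $W_J=\sum_{t\in D_J}z_{I_J(t)}$. The isolated tuples contribute at most $\Phi_0(D)$ to the objective, and $z_{I(t)}\le z_{I_J(t)}$. Hence $\Phi_j(D)-\Phi_0(D)\le\sum_JW_J$. It suffices to prove, for each $J$ with $W_J>0$, that
$$W_J\le2\lceil8\sigma^2j^w/r\rceil\,\mathrm{DS}_r(D). \tag{8}$$

**Ordering the types.** Let $h=|J|$ and $J_h=J$. For $q=h,\dots,1$, choose a minimal nonempty $L_q\subseteq J_q$ with $\mathrm{cl}(L_q)=\mathrm{cl}(J_q)$. Pick $i_q\in L_q$, and set $J_{q-1}=J_q\setminus\{i_q\}$. By minimality, $L_q$ is a singleton or is independent. Thus $|L_q|\le w$.

**The tree.** The nodes at depth $q$ are the faces $v=I_{J_q}(t)$ with $t\in D_J$ and $z_v>0$. The root is $\emptyset$. The parent of $v$ is obtained by dropping its class of type $i_q$, and the *price* $\pi(v)$ is the cost of that class. By (4), $1\le\pi(v)\le j$. The *weight* of a node $v$ at depth $h$ is the number of $t\in D_J$ with $I_J(t)=v$. All other nodes have weight 0.

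We claim that every node $u$ at depth $q'<q$ satisfies
$$\sum_{v\text{ at depth }q\text{ below }u}\pi(v)z_v\le j^wz_u. \tag{9}$$
Each such $v$ extends $u$ by one class of positive cost for each type in $J_q\setminus J_{q'}$. Enlarge the sum to all such extensions, and eliminate the types one at a time.

First eliminate the types outside $L_q$. At each of these steps, the remaining face contains all types of $L_q$, so (3) applies and no factor is lost. Then eliminate the at most $w$ types in $L_q\setminus J_{q'}$ using (1), losing a factor $j$ for each. For type $i_q$, the coefficient in (1) is the price itself. For the other types, we use $1\le p(g)$. This proves (9).

**Sampling a subtree.** We use the tree rounding of [10]. Keep the edge from a parent $u$ to a child $v$ with probability $z_v/z_u$, independently, and let $\mathcal T$ be the component of the root. Then $\Pr[v\in\mathcal T]=z_v$, so the expected weight of $\mathcal T$ is $W_J$.

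Condition on the event that a given node $x$ at depth $h$ lies in $\mathcal T$. The path to $x$ has price at most $hj$. A node $v$ whose lowest ancestor on this path is $u$ lies in $\mathcal T$ with conditional probability $z_v/z_u$. Apply (9) to each of the $h(h+1)/2$ pairs of depths. The conditional expected price of $\mathcal T$ is then at most
$$hj+\tfrac{h(h+1)}2\,j^w\le2\sigma^2j^w .$$
By Markov's inequality, with probability at least $z_x/2$, the tree $\mathcal T$ both contains $x$ and has price at most $4\sigma^2j^w$. Summing over $x$ with weights, we find a subtree of price at most $4\sigma^2j^w$ and weight at least $W_J/2$.

**Cutting the subtree.** List its non-root nodes in preorder. Assign a node to piece number $\lfloor2P/r\rfloor$, where $P$ is the total price of the nodes before it. There are at most $\lceil8\sigma^2j^w/r\rceil$ pieces, each of price at most $r/2+j$.

A piece is consecutive in preorder. So every ancestor of one of its nodes is either in the piece or an ancestor of its first node. Together with its ancestors, the piece therefore has price at most $r/2+\sigma j\le r$.

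Take the rivals of the classes that determine these prices. They form a set of at most $r$ tuples, and this set contains $\Gamma(t)$ for every $t$ counted in the weight of the piece. Each piece thus has weight at most $\mathrm{DS}_r(D)$, which proves (8). ∎

### A.2 Proof for Theorem 2

Let $K$ be the set of constants in $\Sigma$. A *$j$-partition* of $\mathbb Q$ has as cut points the elements of $K$ and at most $mj$ further values. Its parts are the single cut points and the open intervals that they leave.

A *$j$-tree* chooses a $j$-partition for $A_1$, then a separate $j$-partition for $A_2$ under each part, and so on up to $A_m$. It divides $\mathbb Q^m$ into at most $(2mj+2|K|+1)^m$ boxes, whose sides are points or open intervals. A tuple $t$ is *counted* if both of the following hold:

- $|\Gamma(t)|\le j$;
- no value of a tuple in $\Gamma(t)$, in any attribute, lies in an open side of the box of $t$.

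Let $\Phi_j(D)$ be the largest number of tuples counted by a $j$-tree.

**This is a relaxation.** Monotonicity in $j$ and (R1) are immediate. For (R2), keep the same tree when $s$ is removed. Every other counted tuple remains counted.

For (R3), add the $m$ values of $s$ as cut points in every partition. Each new part inherits a copy of the subtree of the old part containing it. Open sides only shrink, they now avoid the values of $s$, and degrees grow by at most 1. Every counted tuple is thus still counted for $j+1$.

**Computation.** Whether a tuple is counted depends only on its box. A cut point matters only through its position relative to the values of $D$ and $K$. We may therefore restrict cut points to these values and one point in each gap. This leaves $O(n^{2m})$ partial boxes, that is, choices of sides for an initial segment of the attributes.

Process the partial boxes from longest to shortest. For each one, the best partition of the next attribute maximizes a sum of already computed values, one per part. A dynamic program over the last cut point and the number of cut points used finds it in polynomial time.

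**Utility.** Let $t$ and $t'$ be counted tuples in the same box, and suppose that their own $m$ values have the same order pattern, including ties. Let $s\in\Gamma(t)$. The values of $s$ and the constants avoid the open sides of the box. Hence each of them compares with $t[A_i]$ and $t'[A_i]$ in the same way, for every $i$. So $t'$ and $s$ violate the same DC as $t$ and $s$. Moreover, $s\ne t'$, since no tuple violates $\Sigma$ on its own. By symmetry, $\Gamma(t)=\Gamma(t')$.

Thus the counted problematic tuples with a given box and pattern share one neighborhood of size at most $j$. There are at most $\mathrm{DS}_j(D)$ of them. Since there are at most $m^m$ patterns,
$$\Phi_j(D)-\Phi_0(D)\le m^m(2mj+2|K|+1)^m\,\mathrm{DS}_j(D).$$
Lemma 1 with $j=8k$ completes the proof. ∎

### A.3 Proof for Lemma 5

Fix $Q$, and let $b=\lceil4/\delta\rceil$. Recall that $R\le k(N/\kappa)^\ell\le kN^{(1-\delta)\ell}$, and that $k,r,d,\ell$ are at most polylogarithmic in $N$. We first show that the sets $V_x$ have the following properties with probability $1-o(1)$.

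1. $|S|\le k$.
2. The union of the sets $V_x$ over any $d$ distinct indices has size at least $\delta d\ell/2$.
3. For every vertex set $U$ disjoint from $Q$, with $1\le u=|U|\le r\ell$, fewer than $bu$ indices $x\notin S$ satisfy $V_x\subseteq Q\cup U$.

Property 1 follows from $|S|\le2\mu$.

If property 2 fails for some $d$ indices, then more than $(1-\delta/2)d\ell$ of their $d\ell$ draws repeat an earlier draw. Each draw does so with conditional probability at most $d\ell/N$. The failure probability is therefore at most
$$R^d\,2^{d\ell}(d\ell/N)^{(1-\delta/2)d\ell}\le\big(2kd\ell\,N^{-\delta/2}\big)^{d\ell}=o(1).$$

For property 3, fix $U$. Each index qualifies independently, with probability at most $\beta=\ell\frac uN\big(\frac{\kappa+u}N\big)^{\ell-1}$. For large $N$,
$$R\beta\le k\ell\,\frac u\kappa\Big(1+\frac u\kappa\Big)^{\ell-1}\le N^{-\delta/2}.$$
So at least $bu$ indices qualify with probability at most $(R\beta)^{bu}\le N^{-2u}$. A union bound over $U$ gives $\sum_{u\ge1}N^{-u}=o(1)$.

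Now fix sets $V_x$ with these properties. They are independent of the edges of $G$. Each pair of vertices with an endpoint outside $Q$ is therefore still an edge independently with probability $1/2$. For $U$ as in property 3, let $Z(U)=\{x:V_x\subseteq Q\cup U\}$. Then $|Z(U)|\le k+br\ell\le2br\ell$.

Suppose that $T$ violates the conclusion of the lemma, and let $U=\big(\bigcup_{x\in T}V_x\big)\setminus Q$. Then $1\le|U|\le r\ell$ and $T\cup S\subseteq Z(U)$. Every $v\in U$ lies in $V_x$ for some $x\in T$, and this $x$ has at least $d$ neighbors in $Z(U)$. Hence there is a $d$-element set $Z_v\subseteq Z(U)$ such that $v$ is adjacent in $G$ to every other vertex of $\bigcup_{y\in Z_v}V_y$.

Consider a fixed choice of $U$ and of the sets $(Z_v)_{v\in U}$. By property 2, it requires at least $\delta d\ell/2-1\ge\delta d\ell/4$ edges at each $v\in U$. Each edge is counted at most twice. So the choice requires at least $u\delta d\ell/8$ distinct edges, all with an endpoint outside $Q$. The probability that some choice succeeds is at most
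$$\sum_{u\ge1}\left[N\Big(\frac{2ebr\ell}{d}\Big)^{d}\,2^{-\delta d\ell/8}\right]^u .$$
For sufficiently large $C=C(\delta)$, condition (5) gives
$$2eb\ell\,(r/d)\le2eb\ell\,e^{\ell/C}\le2^{\delta\ell/16}\qquad\text{and}\qquad2^{-\delta d\ell/16}\le N^{-2}.$$
The bracket is then at most $1/N$, and the sum is $o(1)$. ∎
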